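\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent {\bf Proof }}{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Mid}{mid}
\DeclareMathOperator{\Up}{up}
\DeclareMathOperator{\Down}{down}

\begin{document}

\title{The complexity of solving reachability and parity games\\ with delayed information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The values of finite concurrent reachability and parity games are algebraic numbers. We determine exactly what they become when the players observe only each other's actions, and at least one of them does so with a fixed positive delay. The values of reachability games are then precisely the lower semicomputable reals in $[0,1]$. The values of parity games with $k$ consecutive priorities are precisely the reals in $[0,1]$ at level $k$ of the arithmetical hierarchy. In particular, approximating the values of parity games with one round of delay is Turing equivalent to deciding truth in first order arithmetic. Delay also makes good play uncomputable. We exhibit a single finite parity game with four priorities and value $0.99$ in which no computable strategy of the maximizer guarantees more than $0.02$. With more priorities, the same holds for strategies computable from any fixed finite iterate of the halting problem.
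\end{abstract}

\section{Introduction}

\subsection{Statement of problem and overview of results}

We study finite, deterministic, two-player, zero-sum concurrent games in which information arrives late. As in \cite{HKM,HIM}, the maximizer is called {\em Dante} and the minimizer {\em Lucifer}. A game has finitely many non-terminal positions, one of them initial, and two terminal positions, GOAL and TRAP. In each round the players simultaneously pick actions from finite sets $A^1$ and $A^2$. These actions and the current position determine the next position. Every non-terminal position has an integer {\em priority}. Dante wins if GOAL is reached, or if play never terminates and the largest priority occurring infinitely often is even.

We call the game a {\em $\Sigma_k$-game} if its priorities lie among $k$ consecutive integers of which the largest is odd, and a {\em $\Pi_k$-game} if the largest is even. Thus the $\Sigma_1$-games are the {\em reachability games}, where Dante wins only by reaching GOAL.

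The game is played with {\em delays} $(d_1,d_2)$. When choosing his action in round $t$, Dante knows his own earlier actions and Lucifer's actions in rounds $1,\ldots,t-1-d_1$. Lucifer knows his own earlier actions and Dante's actions in rounds $1,\ldots,t-1-d_2$. Nothing else is observed, so a delayed player may be unsure of the current position. A {\em strategy} maps what a player knows to a probability distribution on his actions. It is {\em computable} if an algorithm can produce these probabilities to any requested precision. The {\em value} is the supremum of the winning probabilities that Dante can guarantee. By a theorem of Shmaya \cite{Shmaya}, it is also the infimum of those to which Lucifer can hold him. Following Hansen, Ibsen-Jensen and Miltersen \cite{HIM}, we distinguish between solving a game {\em quantitatively}, by approximating its value, and {\em strategically}, by producing a near-optimal strategy for Dante.

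Delays $(0,0)$ give the usual concurrent games, which are by now well understood. Their values are algebraic \cite{AM}. For reachability games, {\em value iteration} computes the values of the time bounded versions of the game, and these converge to the value. It was shown in \cite{HIM} that doubly exponentially many iterations are sufficient and may be necessary. Recently, Asadi, Chatterjee, Ibsen-Jensen and Totzke \cite{ACIT} gave a different algorithm that approximates the values of reachability and parity games in polynomial time.

Games with positive delay go back to the 1950s. The best known example is the bomber--battleship game, which has one round of delay in our terminology and value $(3-\sqrt5)/2$ \cite{Dubins,Karlin}. Scarf and Shapley \cite{SS} introduced the general information pattern and derived functional equations for the value. In controller synthesis, Chen {\em et al.}\ \cite{Chen} and Fr\"anzle {\em et al.}\ \cite{FKWZ} studied a turn-based version of the model and showed that winning {\em surely} is decidable. The latter paper also shows that every rational in $[0,1]$ occurs as an optimal winning probability. Levy \cite{Levy} studied stochastic games in which actions are reported late but the position is seen at once, and gave conditions under which this leaves the value unchanged. At the other extreme, if the position may stay hidden forever, reachability values cannot be approximated even with one player \cite{CL,MHC}. In our games everything is revealed after a fixed number of rounds, so one might expect them to behave like ordinary concurrent games.

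Our main result is an exact description of their values. Following Zheng and Weihrauch \cite{ZW}, call $\theta\in[0,1]$ a {\em $\Sigma_k$ real} if there is a computable function $q:\mathbb N^k\to\mathbb Q\cap[0,1]$ with
\[
\theta=\sup_{n_k}\ \inf_{n_{k-1}}\ \sup_{n_{k-2}}\cdots\ q(n_1,\ldots,n_k),
\]
where the $k$ operations alternate. {\em $\Pi_k$ reals} are defined in the same way, starting with an infimum. We prove that whenever $d_1+d_2\ge1$,
\begin{quote}
{\em the values of $\Sigma_k$-games are exactly the $\Sigma_k$ reals, and the values of $\Pi_k$-games are exactly the $\Pi_k$ reals}
\end{quote}
(Theorems \ref{thm-upper} and \ref{thm-lower}). Table \ref{tab} lists the first cases.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline\noalign{\smallskip}
Objective & Priorities & Without delay, values are & With delay, values are exactly\\
\noalign{\smallskip}\hline\noalign{\smallskip}
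Reachability & $1$ & algebraic & the $\Sigma_1$ reals\\
Safety & $0$ & algebraic & the $\Pi_1$ reals\\
co-B\"uchi & $0,1$ & algebraic & the $\Sigma_2$ reals\\
B\"uchi & $1,2$ & algebraic & the $\Pi_2$ reals\\
Parity & any & algebraic & the arithmetical reals in $[0,1]$\\
\noalign{\smallskip}\hline
\end{tabular}
\caption{The values of finite concurrent games.}\label{tab}
\end{table}

This settles the complexity of solving the games quantitatively. Write $\emptyset^{(k)}$ for the $k$-th iterate of the halting problem. An oracle for $\emptyset^{(k)}$ is necessary and sufficient for approximating the values of $\Sigma_k$-games. With no bound on the priorities, the problem is equivalent to true arithmetic. Also, there is one fixed reachability game on which the number of iterations needed by value iteration is not bounded by any computable function of the precision (Corollary \ref{cor}).

Our second result concerns solving the games strategically. In a reachability game, Dante always has a computable near-optimal strategy: he can play optimally in a sufficiently long time bounded version. For parity games this fails. For every even $k\ge4$, every rational $\epsilon\in(0,1/2)$ and all delays with $d_1+d_2\ge1$, we construct a game with priorities $1,\ldots,k$ and value $1-\epsilon$ in which no strategy of Dante computable from $\emptyset^{(k-4)}$ guarantees more than $2\epsilon$ (Theorem \ref{thm-strat}). For $k=4$, no program plays this finite game well, whatever time and memory it is given. Rabin \cite{Rabin} found a game without a computable winning strategy, but its moves are arbitrary integers and its referee is a Turing machine. Here the moves come from a finite set and the referee is a finite automaton.

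Our constructions need a known distance between the value and the endpoints $0$ and $1$, so they say nothing about deciding whether the value is exactly $1$. We also do not know whether four priorities are necessary for the strategic result.

\subsection{Overview of proof techniques}

The upper bound removes the priorities one at a time, in the spirit of the fixed point formulas of de Alfaro and Majumdar \cite{AM}. It works because only boundedly many actions are hidden at any moment, so that Dante's possible guarantees form a compact set of finite dimension.

The lower bound starts from a feature of the Purgatory games of \cite{HKM,HIM}. Play in those games consists of many epochs, most of which decide nothing, and the value is governed by {\em ratios} of very small probabilities. (Repeating a rarely decisive test is also the basis of the constructions of Freivalds \cite{Freivalds} and of Condon and Lipton \cite{CL}.) With a delay, Dante can bet on two consecutive actions of Lucifer before seeing either. Such bets impose inequalities between Lucifer's probabilities in consecutive rounds. The logarithms of these probabilities then act as real-valued registers.

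The difficulty is that Lucifer can violate every inequality slightly, and the errors add up over time. We overcome this by storing a number $t$ as a gap between two registers of size about the $t$-fold logarithm of a huge number chosen by Dante. Errors by a constant factor do not affect $t$. A logarithm takes many rounds to verify, but the verification is done in a side branch and does not disturb the other registers. On top of this representation we simulate a counter machine. We keep a positive and a negative copy of each counter and detect cheating with a maximum, an idea from the proof of Krob's theorem on weighted automata by Almagor, Boker and Kupferman \cite{ABK}.

Two further ideas give the exact characterization. First, the size of the error that Lucifer can afford is a known function of the payoff he is defending. The machine measures this error by letting it accumulate, and this pins down the value exactly. Second, each priority supplies one quantifier. A visit to an even priority is worth a positive amount to Dante, and he must cope with {\em every} such amount. A visit to an odd priority costs him a positive amount, and he needs to cope with only {\em some} such amount. The machine reads the logarithms of these amounts as its inputs.

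For the strategic result, we show that the number of visits to the second highest priority reveals Dante's choice for the corresponding existential quantifier. We then make that choice dominate a busy beaver function.

\section{Theorems and Proofs}

\subsection{The connection between the value and the values of time bounded games}

In this section we allow any finite number of terminal positions, each with a payoff in $[0,1]$. Infinite plays pay $1$ or $0$ according to the priorities. We first record the fact, going back to \cite{SS}, that only the sum of the delays matters.

\begin{lemma}\label{lem-shift}
Let $d_1+d_2=d_1'+d_2'$. From a game $G$ one can compute a game $G'$ with the same set of priorities, such that each player can guarantee the same payoffs in $G$ with delays $(d_1,d_2)$ as in $G'$ with delays $(d_1',d_2')$.
\end{lemma}
\begin{proof}
By symmetry and repetition it is enough to treat $(d_1',d_2')=(d_1-1,d_2+1)$. Apart from a new initial position, a non-terminal position of $G'$ is a position of $G$ together with Dante's latest action. Lucifer's first action is ignored. Round $t+1$ of $G'$ carries out move $t$ of $G$, using Dante's action from round $t$ and Lucifer's action from round $t+1$. Each action of $G$ is then chosen with the same information as before, except for the ignored action. Strategies for $G$ carry over by disregarding that action. Conversely, Dante can use a strategy for $G'$ in $G$ by pretending that the ignored action has a fixed value, and Lucifer can do so by drawing it privately.
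\end{proof}

Let $p$ be an integer that is at least as large as all priorities of $G$. Let $G^{(n)}$ be the game $G$ stopped at the $n$-th visit to priority $p$, with payoff $1$ if $p$ is even and $0$ if $p$ is odd. If all priorities equal $p$, this is a time bounded game. Otherwise, we store the number of visits in the position and replace $p$ by the smallest priority. This turns $G^{(n)}$ into a finite game without priority $p$.

\begin{lemma}\label{lem-peel}
The game $G$ has a value. It equals $\inf_n\val(G^{(n)})$ if $p$ is even and $\sup_n\val(G^{(n)})$ if $p$ is odd.
\end{lemma}
\begin{proof}
It is enough to treat the case where $p$ is the largest priority. Time bounded games have values by the minimax theorem, so by induction on the number of priorities each $G^{(n)}$ has a value. Exchanging the players if necessary, assume that $p$ is even. By Lemma \ref{lem-shift}, whose construction changes the number of visits to $p$ by at most a constant, assume that the delays are $(d,0)$. Let $v=\inf_n\val(G^{(n)})$. Every play pays at least as much in $G^{(n)}$ as in $G$, so Lucifer can hold Dante to any number above $v$. We show that Dante can guarantee $v-3\eta$ for every $\eta>0$.

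Just before round $t+d+1$, Dante knows the position after round $t$ and his own actions in the following $d$ rounds. Call this pair the {\em situation}. There are finitely many situations. The only part of the history that he does not know is the list $\beta\in(A^2)^d$ of Lucifer's actions in those $d$ rounds. For a continuation strategy $\sigma$ in a given situation, let $g_n(\sigma)_\beta$ be the payoff that $\sigma$ guarantees if the hidden list is $\beta$ and the game is stopped at the $n$-th visit to $p$ after round $t$. Let $W_n$ be the closure of the set of non-negative vectors that lie below $g_n(\sigma)$ for some $\sigma$.

The sets $W_n$ are compact and decreasing. Hence for every $j\ge1$ there is an $n_j$ such that, in every situation, each point of $W_{n_j}$ is within $\eta2^{-j}$ of $\bigcap_nW_n$ in the maximum norm. So for every $\sigma$ and every $n$ there is a $\sigma'$ with
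\begin{equation}\label{eq-replace}
g_n(\sigma')\ge g_{n_j}(\sigma)-2\eta2^{-j}\quad\mbox{in all coordinates.}
\end{equation}

Let $\sigma_1$ guarantee $v-\eta$ in $G^{(1+n_1)}$. Let $\sigma_{j+1}$ agree with $\sigma_j$ until Dante learns of the $j$-th visit to $p$. At that moment, it replaces the continuation $\sigma$ of $\sigma_j$ by the strategy $\sigma'$ given by (\ref{eq-replace}) for $n=1+n_{j+1}$. Lucifer knows the entire history at that moment, so against $\sigma_j$ he could switch to a reply holding Dante arbitrarily close to $g_{n_j}(\sigma)_\beta$. Therefore the guarantee of $\sigma_{j+1}$ in $G^{(j+1+n_{j+1})}$ is at most $2\eta2^{-j}$ below the guarantee of $\sigma_j$ in $G^{(j+n_j)}$. All these guarantees are thus at least $v-3\eta$.

On every finite history the strategies $\sigma_j$ are eventually constant. Let $\sigma_\infty$ be their limit, and fix a strategy of Lucifer. Call one minus the payoff the {\em loss}. Plays with fewer than $j$ visits to $p$ contribute the same expected loss under $\sigma_\infty$ as under $\sigma_j$, hence at most $1-v+3\eta$. Plays with infinitely many visits have loss $0$. Letting $j\to\infty$ completes the proof.
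\end{proof}

Applying the lemma $k$ times to a game with $k$ consecutive priorities leaves a time bounded game that depends on $k$ integers. If the only terminals are GOAL and TRAP, its value is rational and can be computed by linear programming. This gives our upper bound.

\begin{theorem}\label{thm-upper}
For all delays, the value of a $\Sigma_k$-game is a $\Sigma_k$ real and the value of a $\Pi_k$-game is a $\Pi_k$ real. A program for the defining function $q$ can be computed from the game and the delays.
\end{theorem}

\subsection{Games with a prescribed value}\label{sec-value}

Both lower bounds rest on one lemma. It provides a game that is played in {\em epochs}, each starting in the initial position. An epoch may last forever, it may end without an exit, or it may end with one of the {\em exits} GOAL, TRAP, $2,\ldots,k$. When an epoch ends, both players know this and know the exit, if there is one.

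Given real numbers $c,s_2,\ldots,s_k$, called {\em stakes}, put $s_{\rm GOAL}=1-c$ and $s_{\rm TRAP}=-c$. The {\em gain} of an epoch is $s_o$ if it ends with exit $o$, and $0$ otherwise.

\begin{lemma}\label{lem-main}
Let $d,k\ge1$, let $\epsilon\in(0,1/2)$ be rational, and let $q:\mathbb N^k\to\mathbb Q\cap[\epsilon,1-\epsilon]$ be computable. From these data one can compute an integer $\rho\ge k/\epsilon$ and a finite game played in epochs with delays $(d,0)$, such that the following holds.
\begin{enumerate}
\item[(a)] Suppose that for some $m\in\mathbb N^k$ we have $0\le c<q(m)$ and $s_j\ge e_j(m_j)$ for $j=2,\ldots,k$, where
\[
e_j(n)=\rho^{1-n/2}\ \mbox{ for even $j$},\qquad e_j(n)=-\rho^{-1-2n}\ \mbox{ for odd $j$}.
\]
Then Dante has a strategy for one epoch that surely ends it and guarantees an expected gain of at least some $\eta>0$.
\item[(b)] Let $c\ge\epsilon$ and let $r:\mathbb N^k\to\{1,\ldots,k\}$ be any function. Lucifer has a strategy for one epoch, depending only on $c$ and $r$, that keeps the expected gain at most $0$ for all $s_2,\ldots,s_k$ such that $s_j\le0$ for odd $j$ and, for all $m$,
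\[
r(m)=1\ \Rightarrow\ q(m)\le c,\qquad\quad r(m)=j\ge2\ \Rightarrow\ s_j\le(-1)^j\rho^{-m_j}.
\]
For rational $c$, this strategy is uniformly computable from $r$.
\end{enumerate}
\end{lemma}

Informally, Dante proposes a vector $m$ and Lucifer objects to its coordinate $r(m)$. We prove the lemma in Section \ref{sec-ledger}. First we derive the theorems from it.

\begin{theorem}\label{thm-lower}
Let $d_1+d_2\ge1$ and $k\ge1$. Every $\Sigma_k$ real $\theta$ is the value of a $\Sigma_k$-game with delays $(d_1,d_2)$, and likewise for $\Pi_k$. The game can be computed from a program for a function defining $\theta$ and a rational $\epsilon\in(0,1/2)$ with $\epsilon\le\theta\le1-\epsilon$.
\end{theorem}
\begin{proof}
The values $0$ and $1$ are trivial, so let $\epsilon$ be as stated. Exchanging the players replaces $\theta$ by $1-\theta$ and interchanges $\Sigma_k$ and $\Pi_k$. We may therefore assume that the definition of $\theta$ takes a supremum over $n_i$ for odd $i$ and an infimum for even $i$. We shall use priorities $1,\ldots,k$. By Lemma \ref{lem-shift} we may assume that the delays are $(d,0)$.

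Let $q_0$ define $\theta$. Truncating it, we may assume that its values lie in $[\epsilon,1-\epsilon]$. Let $q(n_1,\ldots,n_k)$ be the result of restricting the $i$-th variable in the definition of $\theta$ to $\{0,\ldots,n_i\}$, for all $i$. Then $q$ is computable, non-decreasing in the odd-indexed variables and non-increasing in the even-indexed ones. Put $F_0=q$ and
\[
F_i(n_{i+1},\ldots,n_k)=\lim_{n_i\to\infty}F_{i-1}(n_i,\ldots,n_k).
\]
Each $F_i$ has the same monotonicity as $q$, so the limit is a supremum for odd $i$ and an infimum for even $i$. Finite maxima and minima commute with limits. Hence $F_i$ is obtained by lifting the restriction on the first $i$ variables, and $F_k=\theta$.

Apply Lemma \ref{lem-main} to $q$ and give priority $1$ to all positions used within an epoch. After an epoch without an exit, a new epoch starts. For $1\le i\le k$ and $y=(y_{i+1},\ldots,y_k)\in[0,1]^{k-i}$, define the game $H_i(y)$ as follows. An exit $j$ with $2\le j\le i$ leads through a position of priority $j$ to a new epoch. An exit $j>i$ is terminal with payoff $y_j$. Let $f_i(y)$ be the value of $H_i(y)$. It is a continuous function of $y$.

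For $i\ge2$, stopping $H_i(y)$ at the $n$-th visit to priority $i$ gives $n$ consecutive copies of $H_{i-1}$. Both players know when each copy starts, so its value is found by backward induction over the copies. By Lemma \ref{lem-peel},
\begin{equation}\label{eq-iterate}
f_i(y)=\lim_{t\to\infty}x_t,\qquad\mbox{where } x_{t+1}=f_{i-1}(x_t,y),
\end{equation}
with $x_0=1$ for even $i$ and $x_0=0$ for odd $i$.

\medskip\noindent{\bf Claim:} For $1\le i\le k$, all $n=(n_{i+1},\ldots,n_k)$, all $y$ and all $c\in[0,1]$:
\begin{enumerate}
\item[(A)] If $c<F_i(n)$ and $y_j-c\ge e_j(n_j)$ for all $j>i$, then $f_i(y)\ge c$.
\item[(B)] If $c>F_i(n)$ and $y_j-c\le(-1)^j\rho^{-n_j}$ for all $j>i$, then $f_i(y)\le c$.
\end{enumerate}
For $i=k$ the claim says that $H_k$ has value $\theta$, which is the theorem. We prove it by induction on $i$.

For $i=1$, use the stakes $s_j=y_j-c$. The total gain of a play of $H_1(y)$ is then its payoff minus $c$ if an exit occurs, and $0$ otherwise. For (A), choose $n_1$ with $c<q(n_1,n)$ and let Dante use Lemma \ref{lem-main}(a) in every epoch. Gains are at most $1$, so every epoch has an exit with probability at least $\eta$. Hence an exit occurs almost surely. The expected total gain is non-negative, so $f_1(y)\ge c$.

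For (B), let $r(m)$ be an even $j$ with $m_j\le n_j$ or an odd $j\ge3$ with $m_j\ge n_j$, if there is one. Otherwise let $r(m)=1$. In that case $q(m)\le q(m_1,n)\le F_1(n)<c$ by monotonicity. By Lemma \ref{lem-main}(b), Lucifer keeps the expected total gain at most $0$. Plays without an exit pay $0$, so $f_1(y)\le c$.

Now let $i\ge2$ be even. For (A), we have $c<F_{i-1}(n_i,n)$ for all $n_i$. Given $x>c$, choose $n_i$ with $e_i(n_i)\le x-c$. The induction hypothesis gives $f_{i-1}(x,y)\ge c$. By continuity this also holds for $x=c$, so all the $x_t$ in (\ref{eq-iterate}) are at least $c$. For (B), choose $n_i$ with $c>F_{i-1}(n_i,n)$. For any $x$, the induction hypothesis applies with $\max(c,x-\rho^{-n_i})$ in place of $c$. So $x_{t+1}\le\max(c,x_t-\rho^{-n_i})$, and eventually $x_t\le c$.

Finally let $i\ge3$ be odd. For (A), choose $n_i$ with $c<F_{i-1}(n_i,n)$. For any $x$, the induction hypothesis applies with $\min(c,x+|e_i(n_i)|)$ in place of $c$. So $x_{t+1}\ge\min(c,x_t+|e_i(n_i)|)$, and eventually $x_t\ge c$. For (B), we have $c>F_{i-1}(n_i,n)$ for all $n_i$. Given $x<c$, choose $n_i$ with $\rho^{-n_i}\le c-x$ to get $f_{i-1}(x,y)\le c$. By continuity this also holds for $x=c$, so all the $x_t$ are at most $c$.
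\end{proof}

\begin{corollary}\label{cor}
Fix delays with $d_1+d_2\ge1$.
\begin{enumerate}
\item The values of $\Sigma_k$-games can be approximated to any precision with an oracle for $\emptyset^{(k)}$. Any oracle approximating them within $1/3$ computes $\emptyset^{(k)}$. The same holds for $\Pi_k$-games. It also holds for all parity games, with true arithmetic in place of $\emptyset^{(k)}$.
\item There is a reachability game for which no computable function $T$ has the property that, for all $i$, the value of the game with time bound $T(i)$ is within $2^{-i}$ of the value.
\end{enumerate}
\end{corollary}
\begin{proof}
The supremum or infimum of a bounded sequence of reals that is computable from an oracle $X$ is uniformly computable from its jump $X'$. So Theorem \ref{thm-upper} gives the upper bounds. Given a prenex sentence with $k$ alternating quantifiers and a decidable matrix, let $q$ be $0.99$ where the matrix holds and $0.01$ elsewhere. Theorem \ref{thm-lower} produces a game of value $0.99$ if the sentence is true and $0.01$ if it is false. Both reductions are uniform in $k$.

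For the second part, take a reachability game of value $\sum_{e\in\emptyset^{(1)}}4^{-e-1}$. This is a $\Sigma_1$ real that is not computable, and a function $T$ as described would compute it.
\end{proof}

\subsection{The complexity of near-optimal strategies}

\begin{theorem}\label{thm-strat}
Let $d_1+d_2\ge1$, let $k\ge4$ be even and let $\epsilon\in(0,1/2)$ be rational. There is a game with delays $(d_1,d_2)$, priorities $1,\ldots,k$ and value $1-\epsilon$, in which no strategy of Dante computable from $\emptyset^{(k-4)}$ guarantees more than $2\epsilon$.
\end{theorem}
\begin{proof}
We may assume that the delays are $(d,0)$. Indeed, the other cases are obtained by repeating the step in the proof of Lemma \ref{lem-shift}, and that step translates Dante's strategies back computably.

Let $X=\emptyset^{(k-4)}$. Among the first $n$ programs with oracle $X'$, consider those that halt on empty input, and let $h(n)$ be their largest running time ($0$ if there are none). The function $h$ is non-decreasing. No total function computable from $X'$ bounds it, since $X'$ cannot decide its own halting problem. The relation $h(n_k)\le n_{k-1}$ is co-enumerable in $X'$, so it has the form $\forall n_{k-2}\exists n_{k-3}\cdots\exists n_1\,\Phi(n_1,\ldots,n_k)$ with $\Phi$ decidable.

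Let $q_0$ be $1-\epsilon$ where $\Phi$ holds and $\epsilon$ elsewhere. Let $q$, $F_i$ and $H_k$ be as in the proof of Theorem \ref{thm-lower}. All the $F_i$ take values in $\{\epsilon,1-\epsilon\}$, and $F_i$ is computable from $X$ for $i\le k-4$. As $h$ is non-decreasing,
\begin{equation}\label{eq-h}
F_{k-2}(N,n)=1-\epsilon\quad\Longleftrightarrow\quad h(n)\le N.
\end{equation}
In particular, $H_k$ has value $1-\epsilon$.

For each $n$ we define a strategy $\tau_n$ of Lucifer. For odd $j\ge3$, let $N_j$ be one plus the number of exits $j$ so far. In every epoch Lucifer uses Lemma \ref{lem-main}(b) with $c=\epsilon$, where $r(m)$ is given by the first of these cases that applies:
\begin{enumerate}
\item If $q(m)=\epsilon$, then $r(m)=1$.
\item If $m_k\le n$, then $r(m)=k$.
\item If $m_j\ge N_j$ for some odd $j\ge3$, then $r(m)$ is the least such $j$.
\item Otherwise $r(m)$ is the least even $j$ with $2\le j\le k-4$ and $F_j(m_{j+1},\ldots,m_k)=\epsilon$. If there is none, $r(m)=k-2$.
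\end{enumerate}
The strategies $\tau_n$ are uniformly computable from $X$.

Suppose that case 4 gives $r(m)=j$. Then $F_{j-2}(m_{j-1},\ldots,m_k)=1-\epsilon$, because case 1 failed (if $j=2$) or by the choice of $j$ (if $j>2$). Since $F_{j-1}$ is a supremum of $F_{j-2}$,
\begin{equation}\label{eq-true}
F_{j-1}(m_j,\ldots,m_k)=1-\epsilon.
\end{equation}
We use this to bound $m_j$.

First let $j\le k-4$. Consider all tuples $(m_j,\ldots,m_k)$ that satisfy (\ref{eq-true}), have $F_j(m_{j+1},\ldots,m_k)=\epsilon$, and have $m_i<N_i$ for all odd $i>j$. Suppose that $m_j$ is unbounded on these tuples. Then there is a sequence of them along which $m_j\to\infty$, the odd-indexed coordinates are constant, and the even-indexed ones are non-decreasing. By monotonicity, (\ref{eq-true}) holds for arbitrarily large $m_j$ with the other coordinates frozen at those of the first tuple. This contradicts $F_j=\epsilon$ at that tuple. So $m_j\le M_j$ for some $M_j$ that depends only on $N_{j+1},N_{j+3},\ldots,N_{k-1}$.

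Next let $j=k-2$. Since cases 2 and 3 failed, (\ref{eq-true}) gives $F_{k-3}(m_{k-2},N_{k-1},n)=1-\epsilon$. If $N_{k-1}<h(n)$, then (\ref{eq-h}) implies $m_{k-2}\le M_{k-2}$ for some $M_{k-2}$ that depends only on $N_{k-1}$ and $n$. If $N_{k-1}\ge h(n)$, put $M_{k-2}=\infty$. Also put $M_k=n$.

The conditions of Lemma \ref{lem-main}(b) now hold in every epoch for the stakes $s_j=\rho^{-M_j}$ for even $j$ and $s_j=-\rho^{-N_j}$ for odd $j$. (Lucifer does not need to know the numbers $M_j$.) On any play, the gains from odd exits sum to at least $-\frac k2\sum_{N\ge1}\rho^{-N}\ge-\epsilon$. Let $\Gamma\ge0$ be the sum of the gains from even exits. Adding up the epochs gives, for every strategy of Dante,
\[
(1-\epsilon)\Pr[{\rm GOAL}]+{\rm E}[\Gamma]\le\epsilon\Pr[{\rm TRAP}]+\epsilon .
\]
Hence $\Pr[{\rm GOAL}]\le2\epsilon$, and $\Gamma$ is almost surely finite.

Consider an infinite play whose largest recurring priority $j$ is even. On this play $s_j$ is eventually constant, and if $\Gamma$ is finite the constant must be $0$. So $j=k-2$, and the final value $N_\infty$ of $N_{k-1}$ is finite and at least $h(n)$. Thus Dante wins against $\tau_n$ with probability at most
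\[
2\epsilon+\Pr[h(n)\le N_\infty<\infty].
\]

Now suppose that a strategy $\sigma$ computable from $X$ guarantees $2\epsilon+3\eta$ for some $\eta>0$. Write $\Pr_n$ for probabilities under $\sigma$ and $\tau_n$. Then
\begin{equation}\label{eq-mass}
{\Pr}_n[h(n)\le N_\infty<\infty]\ge3\eta\quad\mbox{for all $n$.}
\end{equation}
Let $\lambda=\limsup_n\Pr_n[N_\infty<\infty]$. Fix a rational $\lambda_0\in(\lambda-\eta,\lambda)$ and an $n_0$ such that $\Pr_n[N_\infty<\infty]<\lambda+\eta$ for all $n\ge n_0$. The number $\Pr_n[N_\infty\le N]$ is the infimum of a sequence computable from $X$, so it is computable from $X'$, uniformly in $n$ and $N$.

Given $i$, use $X'$ to search for $n\ge\max(i,n_0)$ and $N$ with $\Pr_n[N_\infty\le N]>\lambda_0$. The search succeeds by the definition of $\lambda$. For the pair found, $\Pr_n[N<N_\infty<\infty]<2\eta$, so (\ref{eq-mass}) forces $N\ge h(n)\ge h(i)$. We have bounded $h$ by a total function computable from $X'$, a contradiction.
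\end{proof}

\subsection{Computing with Lucifer's probabilities}\label{sec-ledger}

It remains to prove Lemma \ref{lem-main}. We do so in three steps:
\begin{itemize}
\item A game with delay can impose a system of inequalities on Lucifer's probabilities (Lemma \ref{lem-game}).
\item Such systems can take logarithms, up to constant factors, despite small errors (Lemmas \ref{lem-exact} and \ref{lem-loose}).
\item With logarithms they can simulate a counter machine that examines the stakes.
\end{itemize}
Fix an integer $\rho\ge((k+1)/\epsilon^2)^{100}$.

A {\em ledger} consists of a finite directed multigraph with a root, a finite set of {\em registers} including a register $B$, and a finite list of {\em rules} on each edge. The {\em variables} of an edge are $X$ and $X'$ for each register $X$. They refer to the register before and after the edge is traversed. A rule is an expression
\[
z\le\max(z_1+w_1,\ldots,z_l+w_l),\qquad 1\le l\le k+1,
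\]
where $z,z_1,\ldots,z_l$ are variables and $w_i\in\{-1,0,1\}$. Each rule comes with two exits, its {\em prize} and its {\em forfeit}. Unless we say otherwise, these are GOAL and TRAP respectively, and the rule is then called {\em ordinary}.

An {\em assignment} gives every register a {\em level} in $\mathbb R\cup\{-\infty\}$ at every finite walk from the root. At the empty walk, $B$ must have level $0$ and all other registers level $-\infty$. The assignment is {\em tame} if all levels at walks of length $t$ are at most $2t$. For each non-empty walk, it gives values to the variables of the last edge. It is a {\em solution} for given stakes if, for every non-empty walk and every rule on its last edge,
\begin{equation}\label{eq-rule}
\epsilon\, s_{\rm prize}\,\rho^{z}+s_{\rm forfeit}\sum_{i=1}^l\rho^{z_i+w_i}\le0 .
\end{equation}

\begin{lemma}\label{lem-game}
From a ledger and $d\ge1$ one can compute a finite game played in epochs with delays $(d,0)$, such that the following holds for stakes with $c\ge0$.
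\begin{enumerate}
\item[(a)] If there is no solution, Dante has a strategy that surely ends the epoch and guarantees an expected gain of at least some $\eta>0$.
\item[(b)] Every tame assignment determines a strategy of Lucifer that keeps the expected gain at most $0$ for all stakes for which the assignment is a solution. The strategy is computable from the assignment.
\end{enumerate}
\end{lemma}
\begin{proof}
In an epoch, Dante builds a walk from the root by naming one edge per round. In round $t+1$, for $t\ge1$, Lucifer names a register or passes. This is his {\em answer} to the walk formed by the first $t$ edges. His action in round 1 is ignored, and his answer to the empty walk is taken to be $B$. In round $t+1$, Dante may {\em challenge} a rule on the $t$-th edge instead of extending the walk. Any other action of Dante ends the epoch with exit TRAP.

Let $\Lambda$ be $\rho^2$ times the number of registers. After a challenge in round $t+1$, put $\omega(X)=1$ if Lucifer's answer to the first $t-1$ edges was $X$, and $\omega(X')=\Lambda$ if his answer to the first $t$ edges was $X$. Put $\omega=0$ on all other variables. A lottery now selects
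\[
\mbox{the prize with probability }\mu\epsilon\,\omega(z),\qquad
\mbox{the forfeit with probability }\mu\sum_i\rho^{w_i}\omega(z_i),
\]
and no exit otherwise. Here $\mu=1/((k+2)\rho\Lambda)$. To keep the game deterministic, the lottery takes one extra round. In it both players name a residue modulo a common denominator of these probabilities, and the sum decides the result. Either player can enforce the stated probabilities by choosing uniformly, and the strategies below do so. The epoch ends after $d$ further idle rounds, by which time Dante knows the result. Finitely many positions suffice for all this.

Suppose that Lucifer's answer to each walk of length $t$ is $X$ with probability $\Lambda^{-t}\rho^{\ell}$, where $\ell$ is the level of $X$ at that walk in some assignment. Then ${\rm E}[\omega(z)]=\Lambda^{1-t}\rho^z$ for every variable $z$ of the $t$-th edge. So the expected gain of a challenge is $\mu\Lambda^{1-t}$ times the left side of (\ref{eq-rule}).

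For (b), Lucifer draws his answers independently with these probabilities, and passes with the remaining probability. This is possible by tameness. When Dante challenges in round $t+1$, he has seen neither of the answers given in rounds $t$ and $t+1$, because $d\ge1$. Conditioned on his walk and challenge, these answers therefore still have the prescribed distributions, and the expected gain is at most $0$.

For (a), call a non-empty walk together with a rule on its last edge a {\em plan}. Suppose that Dante picks a plan in advance. Lucifer's answer to a walk is given before he sees what Dante does next. So a strategy of Lucifer determines, for each walk and register, one probability of giving that answer, common to all plans that pass through the walk. These probabilities form a point of a compact product of unit intervals. Every point of this product corresponds to an assignment as above. The expected gain of a plan is an affine function of finitely many coordinates.

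As there is no solution, at every point some plan has positive gain. By compactness, finitely many plans suffice for this. By the minimax theorem, some distribution on these plans has expected gain at least some $\eta>0$ at every point.
\end{proof}

Say that a rule holds {\em with slack} $\kappa$ if $z\le\max_i(z_i+w_i)+\kappa$. Define the increasing function
\[
\kappa(c)=\log_\rho\frac{c}{\epsilon(1-c)} .
\]
For an ordinary rule, (\ref{eq-rule}) reads $\rho^z\le\rho^{\kappa(c)}\sum_i\rho^{z_i+w_i}$. We shall use three facts.
\begin{itemize}
\item An ordinary rule that holds with slack $\kappa(c)$ satisfies (\ref{eq-rule}). If $l=1$, the converse is also true.
\item If $c\ge\epsilon$, then $\kappa(c)>0$.
\item If $c\le1-\epsilon$, then $\kappa(c)+\log_\rho(k+1)\le0.01$. So in a solution, all ordinary rules hold with slack $0.01$.
\end{itemize}

Let $\varphi:[0,\infty)\to[0,\infty)$ be the inverse of $s\mapsto s2^s$. It is increasing and $\varphi(g)\le g$. Comparing $j$ with $\varphi(g)$ shows that
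\begin{equation}\label{eq-phi}
\min(j,g2^{-j})\le\varphi(g)\le\max(j,g2^{-j})\qquad\mbox{for all $j\ge0$.}
\end{equation}
For real $x$ and $y$, define
\[
\Mid(x,y)=\frac{x+y}2,\qquad \Up(x,y)=x+\varphi(y-x)\ \ (y\ge x),\qquad \Down(x,y)=x-\varphi(x-y)\ \ (y\le x).
\]
We allow an edge $e$ to carry a {\em derived rule} $z\le F(x,y)$, where $F$ is one of these functions and $x,y,z$ are variables. A derived rule abbreviates the following addition to the ledger. Take fresh registers $U,V,W,Y$ and put on $e$ the rules
\[
U'\le x,\qquad W'\le x,\qquad V'\le y,\qquad z\le Y'.
\]
Add a fresh node, an edge to it from the head of $e$, and a loop on it. We call these two edges the {\em side branch}. Both carry the rules
\[
W'\le W,\qquad Y\le Y',\qquad Y'\le\max(U',V'),
\]
together with
\[
\begin{array}{lll}
U'\le U+1,&V'\le V-1&\mbox{if $F=\Mid$,}\\
U'\le U+1,&V'\le\Mid(W,V)&\mbox{if $F=\Up$,}\\
U'\le U-1,&V'\le\Mid(V,W)&\mbox{if $F=\Down$.}
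\end{array}
\]
The rules with $\Mid$ in the last two lines are themselves derived rules, and are expanded in turn.

\begin{lemma}\label{lem-exact}
Consider a tame assignment for the ledger before the addition. Suppose that at every traversal of $e$, either $z=-\infty$, or $F(x,y)$ is defined and $z\le F(x,y)$. Then the assignment extends to a tame assignment in which all added rules hold with slack $0$.
\end{lemma}
\begin{proof}
Consider a traversal of $e$ with $z$ finite, followed by $j\ge0$ steps in the side branch. Put $W=x$ and $Y=z$. Put $U=x-j$ if $F=\Down$, and $U=x+j$ otherwise. Put $V=y-j$ if $F=\Mid$, and $V=x+(y-x)2^{-j}$ otherwise. Let all levels not yet specified be $-\infty$.

The rule $Y'\le\max(U',V')$ holds for $\Mid$ because a maximum is at least an average, and for $\Up$ and $\Down$ by (\ref{eq-phi}). The other rules and tameness are immediate. The inner derived rules satisfy the hypothesis of the lemma, so the case $F=\Mid$ applies to them.
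\end{proof}

\begin{lemma}\label{lem-loose}
Suppose that all added rules hold with slack $0.01$. At every traversal of $e$, the following holds for all reals $\alpha\ge x$ and $g\ge0$.
\begin{enumerate}
\item If $F=\Mid$ and $y\le\alpha+g$, then $z\le\alpha+0.51g+2$.
\item If $F=\Up$, $g\ge2^{25}$ and $y\le\alpha+g$, then $z\le\alpha+3\log_2g$.
\item If $F=\Down$, $g\ge2^{25}$ and $y\le\alpha-g$, then $z\le\alpha-\frac15\log_2g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Follow the side branch for $j\ge1$ steps, and let a subscript $i$ denote the level after $i$ steps. Put $\bar\alpha=\alpha+0.01(j+1)$. Then $W_i\le\bar\alpha$ for all $i\le j$. Also $U_j\le\bar\alpha+j$ in the first two cases, and $U_j\le\bar\alpha-j$ in the third. The rules for $Y$ give
\[
z\le\max(U_j,V_j)+0.01(j+2).
\]

In case 1, we have $V_j\le\bar\alpha+g-j$. Taking $j=\lfloor g/2\rfloor+1$ gives $z\le\alpha+1.02j+0.03\le\alpha+0.51g+2$.

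In case 2, induction using case 1 gives $V_i\le\bar\alpha+0.51^ig+5$ for all $i\le j$. Take $j=\lceil2\log_2g\rceil$. Then $V_j\le\bar\alpha+6\le\bar\alpha+j$, so $z\le\alpha+1.02j+0.03\le\alpha+3\log_2g$.

In case 3, suppose that $V_i\le\bar\alpha-g'$ with $g'\ge9$. Then case 1 gives $V_{i+1}\le\bar\alpha-0.49g'+2\le\bar\alpha-g'/4$. Take $j=\lfloor\frac14\log_2g\rfloor$. Then $V_j\le\bar\alpha-\sqrt g\le\bar\alpha-j$, so $z\le\alpha-0.98j+0.03\le\alpha-\frac15\log_2g$.
\end{proof}

We also write rules with nested expressions. These are abbreviations too. Each proper compound subexpression is replaced by $A'$ for a fresh register $A$, and a rule bounding $A'$ by that subexpression is put on the same edge. Maxima with more than $k+1$ terms are split into binary ones. We write $\Up^i(x,\cdot)$ for the $i$-th iterate of $\Up(x,\cdot)$, with $\Up^0(x,y)=y$.

\medskip
\begin{proof}{\bf of Lemma \ref{lem-main}.}
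We describe a machine, turn it into a ledger, and apply Lemma \ref{lem-game}.

\smallskip\noindent{\em The machine.}
We use a nondeterministic counter machine. No transition enters its initial state or leaves its accepting state. The counters start at $0$. A transition adds $\Delta_i\in\{-1,0,1\}$ to each counter $i$ and then {\em tests} some of the counters. A path from the initial state is {\em legal} if no counter becomes negative and every counter is $0$ whenever it is tested. A {\em run} is a legal path to the accepting state. Such machines can simulate Turing machines \cite{Minsky}.

Each transition also has $k$ labels, each of which is either {\em reset} or a number in $\{-1,0,1\}$. For a path, let $a_j$ be the number of transitions after the last one whose $j$-th label is reset (all of them, if there is none). Let $b_j$ be the sum of the $j$-th labels of these transitions.

Our machine first guesses $m\in\mathbb N^k$ and integers $a\ge b\ge0$, and verifies that
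\begin{equation}\label{eq-check}
b\le2a\,\kappa(q(m)).
\end{equation}
After exponentiation this is a comparison of rationals. All labels in this phase are reset. In the second phase the machine arranges that at acceptance
\begin{equation}\label{eq-tracks}
(a_1,b_1)=(a,-b),\qquad (a_j,b_j)=(m_j,\,-(-1)^jm_j)\quad\mbox{for $j\ge2$.}
\end{equation}
To do so, it holds $m_2,\ldots,m_k,b$ and $a-b$ in counters. For each $j$, it keeps the $j$-th label at reset until a moment that it guesses. From then on, if $j\ge2$, every transition decrements the counter for $m_j$ and has $j$-th label $-(-1)^j$. If $j=1$, every transition either decrements the counter for $b$, with first label $-1$, or the counter for $a-b$, with first label $0$. The last transition tests all these counters. So every run determines a triple $(m,a,b)$ satisfying (\ref{eq-check}) and (\ref{eq-tracks}), and every triple satisfying (\ref{eq-check}) belongs to some run.

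\smallskip\noindent{\em The ledger.}
Take the transition graph of the machine. Add an {\em entry edge} from a new root to the initial state, a {\em ramp loop} at the initial state, and a {\em final edge} from the accepting state to a new node. The registers are $B,R,Z,P_1,\ldots,P_k,S_2,\ldots,S_k$, and $C_i^+,C_i^-$ for each counter $i$. The rules are as follows.
\begin{itemize}
\item On the entry edge, the ramp loop and all transitions: $B'\le B$ and $B\le B'$. Also $P_j'\le P_j+w$ if the edge is a transition whose $j$-th label is a number $w$, and $P_j'\le B'$ otherwise.
\item On the entry edge: $X'\le B'$ for $X=R,Z,C_i^\pm$.
\item On the ramp loop: $R'\le R-1$, and $X'\le X+1$ for $X=Z,C_i^\pm$.
\item On a transition:
\[
R'\le\Down(B,R),\qquad (C_i^\pm)'\le\Up^{1\mp\Delta_i}(B,C_i^\pm),
\]
\[
Z'\le\max\bigl(\Up(B,Z),\ (C_i^-)'\mbox{ for all $i$},\ (C_i^+)'\mbox{ for all tested $i$}\bigr).
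\]
\item On the final edge:
\begin{equation}\label{eq-final}
B\le\max\bigl(\Mid(R,\Up(B,Z)),\ P_1,\ S_2',\ldots,S_k'\bigr),
\end{equation}
and the {\em special} rules $S_j'\le P_j$ for $j\ge2$. For even $j$, the special rule has prize $j$ and forfeit TRAP. For odd $j$, it has prize GOAL and forfeit $j$.
\end{itemize}
All rules other than the special ones are ordinary. The game is the one that Lemma \ref{lem-game} gives for this ledger.

\smallskip\noindent{\em Part (b).}
Increasing $c$ only decreases gains, and $q\le1-\epsilon$, so we may assume $c\le1-\epsilon$. Put $\kappa=\kappa(c)\in(0,0.01]$. We define an assignment.

Consider a walk consisting of the entry edge, $g$ ramp loops and $t$ transitions. Let $\gamma_i$ be the resulting value of counter $i$, which may be negative. Let $\zeta$ be the largest of the following: $0$, the negatives of all counter values so far, and the values that counters had when they were tested. Then $|\gamma_i|,\zeta\le t$, and $\zeta=0$ if and only if the path is legal. With $\varphi^s$ denoting the $s$-th iterate of $\varphi$, put
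\[
B=-\kappa(1+g+t),\qquad P_j=B+b_j+2\kappa a_j,
\]
\[
R=B-\varphi^t(g),\qquad C_i^\pm=B+\varphi^{t\mp\gamma_i}(g),\qquad Z=B+\varphi^{t-\zeta}(g).
\]
After the final edge, put $S_j'=B$ if the path is a run with $r(m)=j\ge2$. Give each register introduced for a subexpression the value of that subexpression. Let all other levels be $-\infty$, and extend to the side branches by Lemma \ref{lem-exact}. This assignment is tame and depends only on $c$ and $r$. For rational $c$ it is computable from $r$.

The rules $B\le B'$ and $P_j'\le P_j+w$ hold with slack $\kappa$. All other rules on the entry edge, the ramp loop and the transitions hold with slack $0$, by direct substitution. It remains to check the final edge.

If the path is not legal, then $\zeta\ge1$. So $\Up(B,Z)\ge B+\varphi^t(g)$, and the first term of (\ref{eq-final}) is at least $B$. If the path is a run with $r(m)=1$, then $q(m)\le c$. So $P_1-B=2\kappa a-b\ge0$ by (\ref{eq-check}). If it is a run with $r(m)=j\ge2$, then $S_j'=B$. Thus (\ref{eq-final}) always holds with slack $0$.

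A special rule with $S_j'=-\infty$ satisfies (\ref{eq-rule}), because the stake of its forfeit is at most $0$. Suppose that $S_j'=B$. For even $j$ we have $P_j\ge B-m_j$ and $s_j\le\rho^{-m_j}$, so $\epsilon s_j\rho^B\le c\rho^{P_j}$. For odd $j$ we have $P_j\ge B+m_j$ and $-s_j\ge\rho^{-m_j}$, so $\epsilon(1-c)\rho^B\le-s_j\rho^{P_j}$. Hence the assignment is a solution, and Lemma \ref{lem-game}(b) applies.

\smallskip\noindent{\em Part (a).}
We may move $c$ up towards $q(m)$, since this only decreases gains. So assume that $\kappa=\kappa(c)$ satisfies $0\le\kappa<\kappa(q(m))$. By Lemma \ref{lem-game}(a), it is enough to show that there is no solution. Suppose that there is one. Choose integers $a,b$ with
\[
2a\kappa+1\le b\le2a\,\kappa(q(m)),
\]
and note that $b\le a$. Fix a run for $(m,a,b)$, of length $T$ say. Consider the walk consisting of the entry edge, $g$ ramp loops, this run and the final edge. We let $g\to\infty$ with the run fixed. Write $L_s$ for the $s$-fold logarithm of $g$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ below may depend on the run, but not on $g$.

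Before the final edge, the level of $B$ changes by at most $\kappa\le0.01$ per edge, so it is finite. Let $\alpha$ be its level after the ramp loops, plus $0.01T$. Then $\alpha-0.02T\le B\le\alpha$ throughout the run. We claim that after $t$ transitions, with counter values $\gamma_i$,
\[
R\le\alpha-\Omega(L_t),\qquad C_i^\pm\le\alpha+O(L_{t\mp\gamma_i}),\qquad Z\le\alpha+O(L_t).
\]
For $t=0$, the rules on the entry edge and the ramp loop give $R\le\alpha-g/2$ and $C_i^\pm,Z\le\alpha+2g$. The inductive step for $R$ and $C_i^\pm$ is Lemma \ref{lem-loose}, which applies because each $L_s$ tends to infinity. For $Z$ we also use that the path is legal: all $\gamma_i$ are non-negative and the tested ones are $0$. So every term in the maximum bounding $Z'$ is at most $\alpha+O(L_{t+1})$. This proves the claim.

On the final edge, Lemma \ref{lem-loose} now bounds the variable standing for the first term of (\ref{eq-final}) by $\alpha-\Omega(L_T)+O(L_{T+1})$. Fix $g$ so large that this is at most $B-1$.

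The rules for $P_j$ and $B$ have one term each, so they hold with slack $\kappa$. Adding them up from the last reset gives
\[
P_j\le B+b_j+(2a_j+1)\kappa .
\]
By (\ref{eq-tracks}) and the choice of $b$, we get $P_1\le B-0.99$. For even $j$ we get $P_j\le B-m_j/2+0.01$. The special rule gives $\epsilon\rho^{1-m_j/2}\rho^{S_j'}\le c\rho^{P_j}$, so $S_j'\le B-0.98$. For odd $j\ge3$ we get $P_j\le B+2m_j+0.01$. The special rule gives $\epsilon(1-c)\rho^{S_j'}\le\rho^{-1-2m_j}\rho^{P_j}$, so again $S_j'\le B-0.98$. In both cases we used $\epsilon^{-2}\le\rho^{0.01}$.

Thus all $k+1$ terms on the right side of (\ref{eq-final}) are at most $B-0.98$. But $B$ is finite and (\ref{eq-final}) holds with slack $0.01$, a contradiction.
\end{proof}

\end{document}
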